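# A mesh-independent multilevel technique with logarithmic parallel time for elliptic complementarity problems and state constrained optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract** Discretized elliptic variational inequalities with pointwise convex constraints are considered. The matrix is assumed to be symmetric, with an energy equivalent to a discrete Sobolev norm of positive order on $N$ nodes of mutual distance at least $h$. For every $\delta>0$ a multilevel cycle is constructed which reduces the energy error of any feasible iterate by a factor independent of the mesh, the load and the constraints. Besides one matrix-vector product, a cycle takes parallel time $O(\log(1/h))$ and work $O(Nh^{-\delta})$. These bounds refer to exact real arithmetic with concurrent memory access and constant-cost nodal projections. No maximum principle, strict complementarity or regularity of the active set is needed. The main application is state constrained control of the Poisson equation on quasi-uniform meshes of convex polytopes in two and three dimensions, where the bounds are also uniform in the control cost $\alpha\in(0,1]$.

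**Keywords** Linear complementarity problem · Mesh independence · Multilevel method · Parallel complexity · State constraints

## 1 Introduction

The discretization of an elliptic problem with a pointwise bound leads to a linear complementarity problem

$$Ay+\lambda=f,\qquad y\le\psi,\quad \lambda\ge0,\quad \lambda^\top(y-\psi)=0. \tag{1.1}$$

For a membrane, $A$ is a discrete Laplacian and often obeys a maximum principle. A harder instance is the state constrained control problem

$$\text{minimize }\ \tfrac12\|y-y_d\|_{L^2(\Omega)}^2+\tfrac\alpha2\|u\|_{L^2(\Omega)}^2\quad\text{s.t.}\quad -\Delta y=u,\quad y|_{\partial\Omega}=0,\quad y\le\psi. \tag{1.2}$$

Here $A$ discretizes $I+\alpha\Delta^2$. The maximum principle is lost, and the limiting multiplier is in general only a measure.

Hintermüller and Laurain [10] looked for a solver whose iteration count does not grow under refinement in such situations. They took the active set as the unknown, treated the obstacle problem in preparation for (1.2), and observed nearly mesh-independent behavior numerically. They also pointed to two weaknesses of space decomposition methods: parallel variants may require very small steps, and multilevel rates deteriorate with the number of levels. For standard linear equations neither weakness occurs. A V-cycle contracts by a fixed factor and needs only $O(\log(1/h))$ consecutive operations.

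The aim of this paper is to prove that both properties can be retained under pointwise convex constraints, at an arbitrarily small loss in the exponent of the work. For a standard discretization of (1.2) with $N$ unknowns, on a quasi-uniform mesh of a convex polytope, the error in the objective is reduced by a factor $\varepsilon$ in

$$\text{parallel time }\ O(\log N\,\log(1/\varepsilon))\qquad\text{and work }\ O(N^{1+\delta}\log(1/\varepsilon)).$$

The constants depend on $\delta>0$, the domain and the mesh regularity, but not on $y_d$, $\psi$ or $\alpha\in(0,1]$. The time bound includes the solution of all subproblems, so no long inner iteration is hidden in a cycle.

Let us compare this with earlier methods. The primal-dual active set strategy [9] can have mesh-dependent iteration counts [17]. Monotone multigrid [13] and constraint decomposition [20] have cheap cycles, but the global estimates in [21] degenerate algebraically with $h$ in three dimensions, already for second order problems. For fourth order inequalities, Park [18] proves a two-level rate which depends on the ratio of the coarse and fine mesh sizes, with constrained local and coarse problems left to be solved. Loisel [14] obtains polylogarithmically many Newton steps for convex variational problems under regularity hypotheses on the central path. Without such hypotheses, nearly linear sequential algorithms are known for graph Laplacians [4] and for linear programs of small treewidth [6]. The interior point methods of [5, 6] take about $\sqrt N$ consecutive steps. We know of no earlier method for (1.2) which combines polylogarithmic parallel time with work close to linear for arbitrary active sets.

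We first replace the correction problem by one on a forest of overlapping subdomains, each carrying a single polynomial. This step combines multilevel norms [2], partitions of unity [15], the fictitious space idea [16] and the splitting of constraints [20]. The main task is then to solve the forest problem in logarithmic time. Dynamic programming has the right depth, but uniform tables would be far too large, since constraints can confine a coarse correction to a very thin set. We compute a short list of parallelepipeds adapted to these sets. We then show that a small shift of the exact correction makes rounding harmless in all subdomains at once. Gridding a convex set after an affine normalization is familiar from computational geometry [1], and approximate convex sets of polynomials are used for smooth selection in [7]. Parallel line search goes back to [12].

Section 2 states the main theorem and derives the forest problem. Section 3 presents the two-phase algorithm which solves it, and Sect. 4 verifies the hypotheses for three examples. The technical proofs are collected in the appendix.

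## 2 Reformulation on a forest of subdomains

### 2.1 Problem class and main result

Fix integers $d,p\ge1$, a real order $s>0$ and an integer $r>\max(s,d/2)$. Let $0<h\le1/2$ and $h\le H\le1$. Let $X\subset[0,1]^d$ consist of $N$ nodes whose mutual distances in the maximum norm are at least $h$. For functions on $\mathbb R^d$ we write $|Y|_t^2=\int|\xi|^{2t}|\hat Y|^2\,d\xi$. The discrete Sobolev norm of $y:X\to\mathbb R^p$ is defined by

$$\|y\|_X^2=\inf_{Y\in H^r(\mathbb R^d;\mathbb R^p)}\Big\{H^{-2s}|Y|_0^2+|Y|_s^2+h^{2r-2s}|Y|_r^2+h^{d-2s}\sum_{x\in X}|y(x)-Y(x)|^2\Big\}. \tag{2.3}$$

Usually $H=1$. Smaller values will give uniformity in $\alpha$. We consider

$$\text{minimize }\ J(y)=\tfrac12y^\top Ay-f^\top y+\sum_{x\in X}\chi_x(y(x)), \tag{2.4}$$

where each $\chi_x:\mathbb R^p\to\mathbb R\cup\{\infty\}$ is proper, convex and lower semicontinuous. Indicator functions of half-lines give (1.1), and the indicator function of $\{0\}$ imposes a Dirichlet condition. We assume that $A$ is symmetric and that, with $0<\mu_1\le\mu_2$,

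$$\mu_1\|y\|_X^2\le y^\top Ay\le\mu_2\|y\|_X^2 \tag{2.5}$$

on a subspace containing all $y$ with $J(y)<\infty$. Then (2.4) has a unique solution $y^*$. The bound $\mu_2$ is supposed to be known.

We use a parallel random access machine with concurrent reads and writes [11]. Real arithmetic, comparisons and square roots have unit cost. *Time* counts consecutive steps and *work* counts all operations. A sum of $q$ numbers takes time $O(\log q)$ and work $O(q)$. Their minimum takes time $O(1)$ and work $O(q^2)$, by comparing all pairs. We assume that the values of $\chi_x$, and its proximal maps for any positive parameter, cost $O(1)$ operations.

**Theorem 1** *Assume (2.5) and let $\delta>0$. There are $\vartheta\in(0,1)$ and a deterministic cycle which maps every $y$ with $J(y)<\infty$ to some $y^+$ with*

$$J(y^+)-J(y^*)\le(1-\vartheta)\big(J(y)-J(y^*)\big).$$

*Apart from one multiplication by $A$, the cycle takes time $O(\log(1/h))$ and work $O(Nh^{-\delta})$. A one-time set-up takes time $O(\log^2(1/h))$ and the same work. The number $\vartheta$ and the implied constants depend only on $d,p,s,r,\mu_2/\mu_1$ and $\delta$.*

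Since $\frac12(y-y^*)^\top A(y-y^*)\le J(y)-J(y^*)$, the iterates also converge in the energy norm at a uniform rate.

### 2.2 The forest

Fix a piecewise polynomial $\varphi\in C^r(\mathbb R^d)$ which is positive on $(-1,1)^d$, vanishes elsewhere, and whose integer translates sum to one. For a large integer $K$ put

$$H_\ell=HK^{-\ell},\qquad \varphi_{\ell,j}(z)=\varphi(z/H_\ell-j),\quad j\in\mathbb Z^d.$$

Let $L\ge1$ be the first index with $H_L\le h/2$. Then $K^L\le2K/h$.

A *vertex* of level $\ell\le L$ is a sequence $B=(j_0,\dots,j_\ell)$ such that $\theta_B=\prod_{i\le\ell}\varphi_{i,j_i}$ is positive at some node. Its parent $B^-$ is obtained by deleting $j_\ell$. We write $C\preceq B$ if $C$ equals $B$ or is an ancestor of $B$.

All leaves have level $L$. For each leaf $B$ there is exactly one node $x_B$ with $\bar\theta_B:=\theta_B(x_B)>0$. For $x\in X$ and every vertex $C$,

$$\sum_{B\text{ leaf}}\theta_B(x)=1,\qquad\sum_{B\succeq C,\ B\text{ leaf}}\theta_B(x)=\theta_C(x). \tag{2.6}$$

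The number of vertices is at most $2N\,2^{d(L+1)}$.

Each vertex carries the space of $\mathbb R^p$-valued polynomials of degree less than $r$, whose dimension we call $m$. With $z_B=H_\ell j_\ell$ and $\Omega_B=z_B+(-2H_\ell,2H_\ell)^d$ we set

$$\omega_B=\prod_{i<\ell}\big(\varphi_{i,j_i}(z_B)+2^{i-\ell}\big),\qquad |v|_B^2=\omega_BH_\ell^{-2s}\int_{\Omega_B}|v|^2. \tag{2.7}$$

For a family $c=(c_B)$ of polynomials, called *increments*, let

$$|c|^2=\sum_B|c_B|_B^2,\qquad v_B(c)=\sum_{C\preceq B}c_C.$$

For vectors $w_B\in\mathbb R^p$ attached to the leaves define

$$(Pw)(x)=\sum_{x_B=x}\bar\theta_Bw_B,\qquad\mathcal N(c,w)=|c|^2+h^{d-2s}\sum_{B\text{ leaf}}\bar\theta_B|w_B-v_B(c)(x_B)|^2. \tag{2.8}$$

**Lemma 1** *If $K$ is sufficiently large in terms of $\varphi$, then $\theta_B\le\omega_B$ and*

$$\sum_{C^-=B}|v|_C^2\le2\cdot4^dK^{2s}|v|_B^2. \tag{2.9}$$

*Moreover, there are $\Lambda_1,\Lambda_2$, independent of $X,h,H$, such that*

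$$\|Pw\|_X^2\le\Lambda_1\mathcal N(c,w)\quad\text{for all }c,w, \tag{2.10}$$

$$\min_c\mathcal N\big(c,(e(x_B))_B\big)\le\Lambda_2\|e\|_X^2\quad\text{for all }e:X\to\mathbb R^p. \tag{2.11}$$

The proof is given in Sect. A.1.

### 2.3 The correction problem

Let $J(y)<\infty$, $g=Ay-f$ and $\beta=\mu_2\Lambda_1$. Define

$$\mathcal M(c,w)=\frac\beta2\mathcal N(c,w)+\sum_{B\text{ leaf}}\bar\theta_B\big[g(x_B)\cdot w_B+\chi_{x_B}(y(x_B)+w_B)-\chi_{x_B}(y(x_B))\big]. \tag{2.12}$$

For fixed $c$, the minimizer $w(c)$ is obtained by one proximal map per leaf. Hence

$$F(c):=\beta^{-1}\mathcal M(c,w(c))=\tfrac12|c|^2+\sum_{B\text{ leaf}}\rho_B(v_B(c)), \tag{2.13}$$

where $\rho_B(v)$ is a Moreau envelope evaluated at $v(x_B)$. Its value and gradient cost $O(1)$ operations. Since $\bar\theta_B\le\omega_B$ and $H_L$ is comparable to $h$, the quantity $\bar\theta_Bh^{d-2s}|v(x_B)|^2$ is bounded by a constant times $|v|_B^2$. Thus $\rho_B$ is convex, and its gradient is uniformly Lipschitz with respect to $|\cdot|_B$.

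**Theorem 2** *Let $t=\min(1,\mu_1/(\beta\Lambda_2))$. If*

$$F(c)-\min F\le\tfrac12\big(F(0)-\min F\big), \tag{2.14}$$

*then $y^+=y+Pw(c)$ satisfies the estimate of Theorem 1 with $\vartheta=t/2$.*

*Proof* By (2.6), $y^+(x)$ is a convex combination of the vectors $y(x)+w_B$ with $x_B=x$. Jensen's inequality shows that $J(y^+)$ is finite. Together with (2.5) and (2.10) it gives $J(y^+)-J(y)\le\beta F(c)$.

Put $e=y^*-y$ and $\tilde w_B=e(x_B)$, and take $\tilde c$ from (2.11). Convexity and the choice of $t$ yield

$$\beta\min F\le\mathcal M(t\tilde c,t\tilde w)\le t\Big[g^\top e+\sum_x\big(\chi_x(y^*(x))-\chi_x(y(x))\big)+\tfrac12e^\top Ae\Big]=t\big(J(y^*)-J(y)\big).$$

Finally, $\beta F(0)\le\mathcal M(0,0)=0$. Therefore (2.14) implies $F(c)\le\frac12\min F$. □

## 3 SEARCHTAB algorithm

It remains to achieve (2.14). The trees of the forest decouple, so we consider a single tree with $n$ vertices and all leaves on level $L\ge1$. We use only the following properties, which hold with a constant $M\ge2$.

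- Every vertex $B$ carries a Euclidean norm $|\cdot|_B$ on $\mathbb R^m$ and has at most $M$ children, and $\sum_{C^-=B}|v|_C^2\le M|v|_B^2$.
- Every $\rho_B$ is convex with $M$-Lipschitz gradient with respect to $|\cdot|_B$. Its value and gradient cost $O(1)$ operations.

In particular, $n=2^{O(L)}$. Gradients of $F$ refer to the norm $|c|$.

### 3.1 The discrete algorithm

Fix an integer $D$ and put $k=\lceil L/D\rceil$. We *mark* level $L$ and all levels divisible by $k$, together with their vertices. There are at most $D+1$ marked levels. The *successors* $C'$ of a marked vertex $C$ are its descendants on the next marked level. The vertices strictly between $C$ and its successors form the *band* of $C$.

The parameters are

$$\kappa=kM^k,\qquad Z=2^{m+4},\qquad\gamma=\frac1{2m5^m},\qquad\eta=\frac1{144Z^{D+1}\kappa^2},\qquad I=\lceil a_0\kappa^3\rceil,$$

and an integer $a$. First $a_0$ and then $a$ are chosen sufficiently large in terms of $m,M,D$.

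**Phase I: nested SEARCH**

*Step 1.* If $\nabla F(0)=0$, return $0$. Otherwise rescale $c$ by $|\nabla F(0)|$ and $F$ by $|\nabla F(0)|^2$, so that $|\nabla F(0)|=1$. This preserves the properties above.

*Step 2.* Minimize $F$, up to an error $2^{-aL}$, over all $c$ which vanish at unmarked vertices. Call the result $c^0$.

*Step 3.* Compute $b=\nabla F(c^0)$ and $v_B^0=v_B(c^0)$.

We now expand about $c^0$. Put

$$G_B(u)=(b_B,u)_B+\tfrac12|u|_B^2,\qquad R_B(v)=\rho_B(v_B^0+v)-\rho_B(v_B^0)-\rho_B'(v_B^0)v.$$

Then $0\le R_B(v)\le\frac M2|v|_B^2$ and

$$G(e):=F(c^0+e)-F(c^0)=\sum_BG_B(e_B)+\sum_{B\text{ leaf}}R_B(v_B(e)). \tag{3.15}$$

For marked vertices we define, starting from $\Phi_C=R_C$ at the leaves,

$$\Psi_C(u)=\min_v\big\{\tfrac12|v-u|_C^2+\Phi_C(v)\big\},\qquad\Phi_C=\sum_{C'}\Psi_{C'}. \tag{3.16}$$

These functions are convex and nonnegative, and they vanish at $0$.

A *frame* is a set $Q=\{\sum_{i=1}^m\alpha_ip_i:|\alpha_i|\le1\}$ with given generators $p_i$. Its *grid* consists of the points with all $\alpha_i\in I^{-1}\mathbb Z$. For $t>0$ let

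$$S(C,Q,t)=\Big\{v:\ \min_{u\in Q}\tfrac12|v-u|_C^2+\Phi_C(v)\le2t\Big\}. \tag{3.17}$$

A frame $Q'$ *fits* this convex set if, for some $\zeta$,

$$\zeta+\gamma Q'\subset S(C,Q,t)\subset Q'. \tag{3.18}$$

Let $\mathcal T=\{2^j:j\in\mathbb Z,\ |j|\le aL\}$. For unmarked $B$, let $\mathcal U_B$ consist of the vectors whose coordinates in a fixed $|\cdot|_B$-orthonormal basis are of the form $it$, with $t\in\mathcal T$ and an integer $|i|\le I$.

**Phase II: TABulation**

*Step 1.* Go through the marked levels from the root downwards. For each marked $C$, each frame $Q$ of its marked predecessor and each $t\in\mathcal T$, compute a frame fitting $S(C,Q,t)$. At the root use $Q=\{0\}$. Let $\mathcal D_C$ be the union of the grids of the frames computed at $C$.

*Step 2.* Compute tables $T_C:\mathcal D_C\to\mathbb R$ from the leaves upwards. At the leaves $T_C=R_C$. Let $\widehat T_C$ be the lower convex envelope of the table, with value $\infty$ outside $\operatorname{conv}\mathcal D_C$, and put

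$$W_C(u)=\min_v\big\{G_C(v-u)+\widehat T_C(v)\big\}. \tag{3.19}$$

At the other marked vertices,

$$T_C(v)=\min_{u_B\in\mathcal U_B}\Big\{\sum_{B\text{ in the band of }C}G_B(u_B-u_{B^-})+\sum_{C'}W_{C'}(v+u_{(C')^-})\Big\},\qquad u_C:=0. \tag{3.20}$$

*Step 3.* Recover $e$ with $G(e)\le W_{\rm root}(0)$. Return $c^0+e$, undoing the rescaling.

**Theorem 3** *For every $\sigma>0$ there is $D=D(m,M,\sigma)$ such that the algorithm achieves (2.14) in time $O(L)$ and work $O(n2^{\sigma L})$. The constants depend only on $m,M,\sigma$.*

The estimate (2.14) is proved in Sect. A.5. The costs are established next.

### 3.2 Aspects of the implementation

*Searches and frames.* Let $n_C$ be the size of the subtree at $C$. Sections A.2–A.4 show that Phase I takes time $O(L)$ and work $O(n2^{\sigma L/2})$, and that one frame at $C$ takes time $O(L)$ and work $O(Ln_C2^{\sigma L/2})$. Each marked vertex has $O(L^{D+1})$ frames. All frames on one level are computed concurrently, and $\sum_{C\text{ marked}}n_C\le(D+1)n$.

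*Tables.* The sets $\mathcal D_C$ and $\mathcal U_B$ have at most $q=O(L^{D+m+1}\kappa^{3m})$ elements. The minimum in (3.19) is attained by a convex combination, with positive weights, of at most $m+1$ affinely independent table points. We enumerate these subsets. On the affine hull of each we minimize the sum of $G_C(\cdot-u)$ and the affine interpolant of $T_C$, and we discard results with a negative weight. Including the final comparison, this takes time $O(1)$ and work $O(q^{2m+2})$. At most $q^2$ arguments $u$ occur at each marked vertex.

For fixed $v$, (3.20) is solved by dynamic programming in the band: for every $u_{B^-}$ we minimize over $u_B$, using the results of the children. This takes time $O(1)$ per level and, for all $v$ together, work $O(q^4)$ per vertex.

*Recovery.* With each entry $T_C(v)$ we store increments below $C$ whose cost in (3.15), given $v_C=v$, is at most $T_C(v)$. This cost is jointly convex in $v$ and the increments. Convex combinations of stored increments therefore have cost at most $\widehat T_C$. Tracing back the minimizers in (3.19) and (3.20) produces the stored increments on the next marked level, and finally $e$.

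The tables and the recovery thus take time $O(L)$ and work $O(nq^{2m+4})$. We have $\kappa\le(2M)^{L/D+1}$, and we choose $D$ such that $(2M)^{3m(2m+4)/D}\le2^{\sigma/2}$. All remaining factors are fixed powers of $L$. This gives the costs in Theorem 3.

*Proof of Theorem 1* Choose $K$ as in Lemma 1 with $K\ge2^{2d/\delta}$. The forest then has $O(Nh^{-\delta/2})$ vertices, and $2^L=O(1/h)$. Apply Theorem 3 with $\sigma=\delta/2$ to all trees concurrently, and then Theorem 2. Forming $Pw(c)$ takes time $O(L)$ and work proportional to the number of leaves.

For the set-up, each node lists the index sequences with $\theta_B(x)>0$, and the lists are sorted. Sorting takes $O(\log(1/h))$ rounds of comparisons [11], each of time $O(L)$. The logarithmic factors in the work are absorbed by $h^{-\delta/2}$. □

## 4 Examples

Let $d\in\{2,3\}$. In the first two examples $\Omega\subset(0,1)^d$ has a quasi-uniform simplicial mesh with vertex set $X$, and $I_h$ is piecewise linear interpolation. We write $\|\cdot\|$ for the norm of $L^2(\Omega)$. We use the standard estimates [3]

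$$\|Y-I_hY\|+h\|\nabla(Y-I_hY)\|\lesssim h^2|Y|_2,\qquad h\|\nabla v\|\lesssim\|v\|\simeq\Big(h^d\sum_x|v(x)|^2\Big)^{1/2},$$

the latter for finite element functions $v$. We also use Stein's extension operator from $\Omega$ to $\mathbb R^d$, which is bounded simultaneously in $L^2$, $H^1$ and $H^2$ [19]. In all examples $A$ has boundedly many nonzero entries per row.

*Example 1 (State constraints)* Let $\Omega$ be a convex polytope and $0<\alpha\le1$. Let $V_h\subset H_0^1(\Omega)$ be the piecewise linear space and $(\cdot,\cdot)_h$ the lumped $L^2$ product. We minimize $\frac12\|y-y_d\|^2+\frac\alpha2\|u\|_h^2$ over $y,u\in V_h$ subject to

$$(\nabla y,\nabla v)=(u,v)_h\quad\text{for all }v\in V_h$$

and to any consistent lower and upper bounds on $y$ at the interior nodes. Writing $u=-\Delta_hy$, we have $y^\top Ay=\|y\|^2+\alpha\|\Delta_hy\|_h^2$. Take $s=2$, $r=3$ and $H=\max(\alpha^{1/4},h)$. We claim that

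$$H^{-4}y^\top Ay\simeq H^{-4}\|y\|^2+\|\Delta_hy\|_h^2\simeq\|y\|_X^2,\qquad y\in V_h. \tag{4.21}$$

The first relation follows from the inverse estimate.

Given $Y$, put $E^2=|Y|_2^2+h^{d-4}\sum_x|y(x)-Y(x)|^2$. Then $\|y-Y\|+h\|\nabla(y-Y)\|\lesssim h^2E$. For $v\in V_h$,

$$|(\nabla y,\nabla v)|=|(\nabla(y-Y),\nabla v)-(\Delta Y,v)|\lesssim E\|v\|.$$

Thus $\|\Delta_hy\|_h\lesssim E$ and $\|y\|\lesssim|Y|_0+h^2E$. This bounds the middle term of (4.21) by a multiple of $\|y\|_X^2$.

Conversely, define $\phi\in V_h$ by $(\phi,v)=(\nabla y,\nabla v)$ for all $v\in V_h$, so that $\|\phi\|\lesssim\|\Delta_hy\|_h$. Let $z\in H_0^1(\Omega)$ solve $-\Delta z=\phi$. Convexity gives $\|z\|_{H^2}\lesssim\|\phi\|$ [8]. Since $y$ is the Ritz projection of $z$, also $\|y-z\|\lesssim h^2\|\phi\|$ [3]. Obtain $Y$ by extending $z$ and removing the frequencies $|\xi|>1/h$. Then

$$|Y|_0\lesssim\|y\|+h^2\|\phi\|,\qquad|Y|_2+h|Y|_3+h^{-2}\|y-I_hY\|\lesssim\|\phi\|,$$

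which completes the proof of (4.21). Hence $\mu_2/\mu_1$ is independent of $h$ and $\alpha$. As $N\simeq h^{-d}$, Theorem 1 gives the bounds announced in Sect. 1.

*Example 2 (Obstacle and contact problems)* Let $\Omega$ be a Lipschitz polytope. Let $A$ be the piecewise linear stiffness matrix of a symmetric form which is bounded and coercive in $H^1(\Omega;\mathbb R^p)$ under the imposed Dirichlet conditions. Take $s=1$, $r=2$ and $H=1$. For every $Y$,

$$\|y\|_{H^1}\lesssim|Y|_0+|Y|_1+h|Y|_2+h^{-1}\|y-I_hY\|.$$

If $Y$ is the extension of $y$ with the frequencies $|\xi|>1/h$ removed, the right-hand side is $\lesssim\|y\|_{H^1}$. So (2.5) holds. This covers anisotropic obstacle problems and linear elasticity with nodal contact conditions and nodal Tresca friction.

*Example 3 (Clamped plates)* Let $1/h$ be an integer and $X=h\mathbb Z^d\cap[0,1]^d$. Let $y$ vanish outside an arbitrary set of nodes at distance at least $2h$ from the boundary of the cube. Put $y^\top Ay=h^d\sum_{x\in h\mathbb Z^d}|\Delta_hy(x)|^2$ with the finite difference Laplacian, and take $s=2$, $r=3$, $H=1$.

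The Bramble–Hilbert lemma gives $h^d\sum_x|\Delta_hY(x)|^2\lesssim|Y|_2^2$, and hence the upper bound in (2.5). The lower bound follows by taking for $Y$ the band-limited interpolant of $y$ and using Parseval's identity and the discrete Poincaré inequality.

## 5 Conclusion

Under the norm equivalence (2.5), pointwise convex constraints are compatible with both the mesh-independent rate and the logarithmic parallel time of a linear V-cycle. Letting $\delta$ tend to zero so slowly that all constants, including $1/\vartheta$, stay below $\log(1/h)$ gives work $Nh^{-o(1)}$ and time $O(\log^3(1/h))$ per digit, apart from the multiplications by $A$.

The constants are very large, and no claim is made about practical efficiency or rounding errors. Constraints on derivatives, and simultaneous bounds on control and state, are not covered. It remains open whether logarithmic time can be combined with linear work.

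## Appendix A: Stability of the forest and analysis of the algorithm

### A.1 Proof of Lemma 1

*The weights.* For $K\ge3$, the cube of a child lies in the cube of its parent. Let $B$ have level $\ell$. The norm

$$[u]=\sum_{|\nu|\le r}\frac{H_\ell^{|\nu|}}{\nu!}\sup_{\Omega_B}|\partial^\nu u|$$

is submultiplicative. For $i<\ell$ and large $K$,

$$[\varphi_{i,j_i}]\le\varphi_{i,j_i}(z_B)+O(K^{i-\ell})\le\varphi_{i,j_i}(z_B)+2^{i-\ell-1},$$

where the constant depends only on $\varphi$. Also $[\varphi_{\ell,j_\ell}]=O(1)$. It follows that

$$\theta_B\le\omega_B,\qquad[\theta_B]\lesssim\omega_B,\qquad\omega_C\le2\omega_B\quad\text{if }C^-=B. \tag{A.22}$$

For the last estimate, note that $z_C\in\Omega_B$. Each factor of $\omega_C$ with $i<\ell$ is therefore at most the corresponding factor of $\omega_B$, and the remaining factor is at most $3/2$. The cubes of the children overlap at most $4^d$ times, which gives (2.9).

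If $j_\ell$ is fixed, at most $3^d$ values of each earlier $j_i$ occur in a vertex. The weights of these vertices sum to at most $\prod_{i<\ell}(1+3^d2^{i-\ell})\le\exp(3^d)$. Hence

$$\sum_{B\text{ of level }\ell}\omega_B\mathbf 1_{\Omega_B}\lesssim1. \tag{A.23}$$

From now on constants may depend on $K$.

*Proof of (2.10).* Put $Y_\ell=\sum_{B\text{ of level }\ell}\theta_Bc_B$ and $\pi_\ell(\xi)=H_\ell^{-2s}(1+|H_\ell\xi|^{2r})$. By (A.22) and inverse estimates for polynomials,

$$H_\ell^{|\nu|}|\partial^\nu Y_\ell|\lesssim\sum_{B\text{ of level }\ell}\omega_B\mathbf 1_{\Omega_B}\sup_{\Omega_B}|c_B|,\qquad|\nu|\le r.$$

The Cauchy–Schwarz inequality and (A.23) give $\sum_\ell\int\pi_\ell|\hat Y_\ell|^2\lesssim|c|^2$.

Let $\pi(\xi)=H^{-2s}+|\xi|^{2s}+h^{2r-2s}|\xi|^{2r}$. Since $0<s<r$, summing geometric series yields $\sum_\ell\pi/\pi_\ell\lesssim1$. Thus $Y=\sum_\ell Y_\ell$ satisfies $\int\pi|\hat Y|^2\lesssim|c|^2$. By (2.6),

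$$(Pw)(x)-Y(x)=\sum_{x_B=x}\bar\theta_B\big(w_B-v_B(c)(x)\big).$$

Jensen's inequality now bounds the last term of (2.3) by $\mathcal N(c,w)$.

*Proof of (2.11).* Let $Y$ be any competitor in (2.3) for $e$. Let $v_B$ be its $L^2(\Omega_B)$ projection onto the polynomials of degree less than $r$. Put $c_B=v_B-v_{B^-}$, with $v_{B^-}=0$ at the roots.

By (A.23), the roots contribute $O(H^{-2s}|Y|_0^2)$ to $|c|^2$. For a child $C$ of $B$, the polynomial $c_C$ is the projection of $Y-v_B$ on $\Omega_C$. So level $\ell+1$ contributes at most a constant times

$$H_\ell^{-2s}\sum_{B\text{ of level }\ell}\omega_B\int_{\Omega_B}|Y-v_B|^2\lesssim H_\ell^{-2s}\int\min(1,|H_\ell\xi|)^{2r}|\hat Y|^2.$$

Here we split $Y$ at the frequency $1/H_\ell$, applied the Bramble–Hilbert lemma to the low frequencies, and used (A.23). The sum over $\ell$ is $O(|Y|_s^2)$.

At a leaf, $r>d/2$ gives $|Y(x_B)-v_B(x_B)|^2\lesssim h^{2r-d}|Y|_{H^r(\Omega_B)}^2$. By (2.6), (A.22) and (A.23), the second part of $\mathcal N$ is bounded by a multiple of the last two terms in (2.3). Taking the infimum over $Y$ completes the proof. □

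### A.2 Nested search

In Sects. A.2–A.5, constants in $O(\cdot)$ may depend on the fixed parameters, but not on $L$ or the data.

**Lemma 2** *Let $C$ be marked. Suppose that each marked $B\succeq C$ owns at most $2m$ real variables, ranging in intervals of length $2^{O(L)}$. Let $f_B$ be a convex function of the variables owned by $B$ and its marked ancestors, with Lipschitz constant $2^{O(L)}$ and evaluation cost $O(1)$. For any fixed $a',\sigma'>0$, the sum $\sum_Bf_B$ can be minimized up to $2^{-a'L}$ in time $O(L)$ and work $O(n_C2^{\sigma'L})$.*

*Proof* Consider first a convex function $f$ of one such variable, with Lipschitz constant $2^{O(L)}$. Suppose that we can compute values in $[f,f+\epsilon]$. Divide the current interval into $q$ equal parts and evaluate at all division points concurrently. Retain the parts adjacent to the point $\hat x$ with the least computed value.

A neighboring division point has true value at least $f(\hat x)-\epsilon$. By convexity, $f\ge f(\hat x)-q\epsilon$ on the discarded parts. One round therefore increases the minimum by at most $q\epsilon$ and multiplies the length by at most $2/q$.

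Take $q=2\lceil2^{\sigma''L}\rceil$ with a fixed $\sigma''>0$. Any prescribed accuracy $2^{-O(L)}$ is then reached in a bounded number of rounds, with some $\epsilon=2^{-O(L)}$.

We apply this search to one variable at a time, with $f$ the minimum over the remaining variables. Partial minimization preserves convexity and the Lipschitz bound. The recursive call returns a feasible point and its exact value, so its error is one-sided, as required. Once the variables of a vertex are fixed, the problems of its successors are independent. They are solved concurrently, with the tolerance divided by $n$, and their values are added in time $O(L)$.

At most $2m(D+1)$ searches are nested. Hence all tolerances remain $2^{-O(L)}$, the time is $O(L)$, and the work is $O(n_Cq^{2m(D+1)+1})$. It suffices to take $\sigma''$ small enough. □

### A.3 Phase I

Define $\Pi e$ by $(\Pi e)_{\rm root}=e_{\rm root}$, by $(\Pi e)_{C'}=v_{C'}(e)-v_C(e)$ for successors $C'$ of $C$, and by zero at unmarked vertices. Then $v_C(\Pi e)=v_C(e)$ at all marked vertices.

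The descendants $j$ levels below $B$ satisfy $\sum|v|^2\le M^j|v|_B^2$, each in its own norm. Applying the Cauchy–Schwarz inequality to sums of at most $k$ increments gives

$$|\Pi e|^2\le\kappa|e|^2,\qquad\sum_{C\text{ marked}}\ \sum_{B\text{ in the band of }C}|v_B(e)-v_C(e)|_B^2\le\kappa|e|^2. \tag{A.24}$$

In the same way, $\nabla F$ has Lipschitz constant at most $1+(L+1)M^{L+1}$. Since $F$ is $1$-strongly convex and $|\nabla F(0)|=1$,

$$2^{-O(L)}\le\Gamma_0:=F(0)-\min F\le\tfrac12,$$

where the constant depends only on $M$.

Let $\bar c$ be the exact minimizer in Step 2. Strong convexity gives $|\bar c|^2\le2\Gamma_0\le1$. Also $|\nabla\rho_B(0)|_B\le1$, since this vector is a component of $\nabla F(0)$. Hence Lemma 2 applies to Step 2, in orthonormal coordinates restricted to $[-1,1]$. The other steps take time $O(L)$ and work $O(n)$.

The leaf terms of $F$ have the same derivative in the directions $e$ and $\Pi e$. Optimality of $\bar c$ therefore gives $(\nabla F(\bar c),e)=(\bar c,e-\Pi e)$. Thus $|\nabla F(\bar c)|^2\le4\kappa|\bar c|^2\le8\kappa\Gamma_0$. As $|c^0-\bar c|^2\le2^{1-aL}$, for large $a$ we obtain

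$$|b|^2\le\Gamma:=9\kappa\Gamma_0. \tag{A.25}$$

### A.4 Construction of the frames

Let $E(v)$ be the function in (3.17), so that $S=S(C,Q,t)=\{E\le2t\}$. It is convex and satisfies $0\le E(v)\le\frac12(1+M^{L+1})|v|_C^2$. Hence $\{E\le t\}$ contains a ball about $0$ of radius $2^{-O(L)}$. Moreover, $S$ lies within distance $2\sqrt t$ of $Q$. By induction over the marked levels, the construction below keeps all these sets and frames in balls of radius $2^{O(L)}$.

We choose $p_1,\dots,p_m$ successively. Let $n_i$ be a unit vector orthogonal to $p_1,\dots,p_{i-1}$ in $(\cdot,\cdot)_C$. Consider the hyperplanes $(n_i,v)_C=\pm2^j$, where $2^j$ runs from below the inner radius to above twice the outer radius. There are $O(L)$ of them.

On each hyperplane we minimize $E$ with error at most $t$ by Lemma 2. The variables of $C$ are the coordinates of $v$ and the coefficients of $u\in Q$. The other variables are the marked increments implicit in (3.16). We use boxes of size $2^{O(L)}$ which contain all points of objective value at most $t$.

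Among the computed points with value at most $2t$, let $p_i$ have the largest $|(n_i,p_i)_C|$. Such a point exists because of the inner ball, and it belongs to $S$. Every $v$ with $E(v)\le t$ satisfies $|(n_i,v)_C|\le2|(n_i,p_i)_C|$. Otherwise, shrinking $v$ towards $0$ would show that a hyperplane at twice the distance had been accepted. Since $S\subset2\{E\le t\}$,

$$|(n_i,v)_C|\le4|(n_i,p_i)_C|\qquad\text{for all }v\in S.$$

The $p_i$ form a basis. For $v=\sum_i\alpha_ip_i\in S$ we obtain $|\alpha_i|\le4+4\sum_{j>i}|\alpha_j|$, and so $|\alpha_i|\le5^m$. Conversely, $S$ contains $0$ and the $p_i$, and therefore all combinations with $0\le\alpha_i\le1/m$. The frame with generators $5^mp_i$ thus satisfies (3.18) with $\zeta=\sum_ip_i/(2m)$.

### A.5 Accuracy of the tables

Let $e^*$ minimize $G$, and write $v_B^*=v_B(e^*)$. Strong convexity, $G(e^*)\le0$ and (A.25) give

$$|e^*|^2\le\Gamma,\qquad\tfrac12|e^*|^2+\sum_{B\text{ leaf}}R_B(v_B^*)\le\Gamma,\qquad G(e^*)\ge-\tfrac12\Gamma. \tag{A.26}$$

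#### A.5.1 Rounding within the bands

For $B$ in the band of $C$, round $(1-\eta)(v_B^*-v_C^*)$ coordinatewise to $u_B^\circ\in\mathcal U_B$. A coordinate $x$ is changed by at most $\max(|x|/I,2^{-aL})$. Define $e^\circ$ by

$$v_C(e^\circ)=v_C^*\ \text{ at marked vertices},\qquad v_B(e^\circ)=v_C^*+u_B^\circ/(1-\eta)\ \text{ in the band of }C.$$

By (A.24), for sufficiently large $a_0$ and $a$,

$$|e^\circ-e^*|^2\le2(1+M)\big(\kappa\Gamma I^{-2}+4mn2^{-2aL}\big)\le\eta^2\Gamma.$$

The leaf values have not changed. Hence

$$G(e^\circ)\le G(e^*)+3\eta\Gamma. \tag{A.27}$$

#### A.5.2 Rounding at the marked vertices

For marked $C$ let $\hat C$ be its marked predecessor. At the root we use the conventions $v_{\hat C}^*=v_{C^-}(e^\circ)=0$, and $\{0\}$ is the only frame of $\hat C$. Put

$$\tau_C=\sum_{B\succeq C\text{ marked}}\Big(\tfrac12|(\Pi e^*)_B|_B^2+\tfrac12|b_B|_B^2+2^{-aL}\Big)+\sum_{B\succeq C\text{ leaf}}R_B(v_B^*).$$

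Using $\Pi e^*$ as a competitor in (3.16), together with (A.24)–(A.26), we find for large $a$

$$\tfrac12|v_C^*-v_{\hat C}^*|_C^2+\Phi_C(v_C^*)\le\tau_C,\qquad\sum_{C'}\tau_{C'}\le\tau_C,\qquad\tau_{\rm root}\le2\kappa\Gamma. \tag{A.28}$$

Let $\mathcal G_C$ be the sum of the terms of $G(e^\circ)$ belonging to vertices $B\succeq C$. Number the marked levels $j=0,1,\dots$ from the root, and put $\gamma_j=(\gamma/6)^j$. We take $a_0$ so large that $\eta I\gamma_{D+1}\ge1$.

The next lemma is the central step. The point $z$ is the shift which makes room for rounding.

**Lemma 3** *Let $C$ lie on the $j$th marked level, and let $Q$ be a frame of $\hat C$ containing $v_{\hat C}^*$. Suppose that $t\in\mathcal T$ satisfies $\tau_C\le t\le4\kappa\Gamma Z^j$ and that*

$$z+\gamma_jQ\subset Q\cap\{\Psi_C\le t\}. \tag{A.29}$$

*Then*

$$W_C\big((1-\eta)v_{C^-}(e^\circ)+\eta z\big)\le(1-\eta)\mathcal G_C+\eta Z^{D+1-j}t. \tag{A.30}$$

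*Proof* We use induction from the leaves. Let $Q'$ be the computed frame for $S=S(C,Q,t)$, with $\zeta$ as in (3.18). By (A.28), $v_C^*\in S$.

*Moving the shift into the interior of $S$.* Since $\zeta\in S$, there is $u\in Q$ with $\frac12|\zeta-u|_C^2\le2t$. Put $\nu=\gamma_j/3$ and

$$\tilde z=z+\frac\nu{1-\nu}(z-u).$$

Both $z$ and $u$ lie in the symmetric set $Q$, so $\tilde z\in z+\gamma_jQ$. By (A.29), $\tilde z\in Q$ and there is $\tilde v$ with $\frac12|\tilde v-\tilde z|_C^2+\Phi_C(\tilde v)\le t$. In particular, $\tilde v\in S$.

Set $z'=(1-\nu)\tilde v+\nu\zeta$. We have $z=(1-\nu)\tilde z+\nu u$ and $\nu\gamma=2\gamma_{j+1}$. Convexity and (3.18) therefore give

$$\tfrac12|z'-z|_C^2\le2t,\qquad z'+2\gamma_{j+1}Q'\subset S. \tag{A.31}$$

*Rounding.* The point $v=(1-\eta)v_C^*+\eta z'$ lies in $Q'$. It is a convex combination of the corners $v_i\in\mathcal D_C$ of its grid cell, and $v_i-v\in I^{-1}Q'$. Write $v_i=(1-\eta)v_C^*+\eta z_i$. Then $z_i\in z'+\gamma_{j+1}Q'$, and so

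$$z_i+\gamma_{j+1}Q'\subset S\subset Q'\cap\{\Phi_C\le2t\}. \tag{A.32}$$

By (A.31), $G_C(z'-z)\le\frac12|b_C|_C^2+|z'-z|_C^2\le5t$. We insert $v$ in (3.19) and use convexity of $G_C$. The left-hand side of (A.30) is then at most

$$(1-\eta)G_C(e_C^\circ)+5\eta t+\max_iT_C(v_i). \tag{A.33}$$

If $C$ is a leaf, then $T_C(v_i)=R_C(v_i)\le(1-\eta)R_C(v_C^*)+2\eta t$. This proves (A.30), because $Z\ge7$.

*Passing to the successors.* Otherwise fix $i$. For each successor $C'$ let $m_{C'}$ be the maximum of $\Psi_{C'}$ on $z_i+\gamma_{j+1}Q'$. It is attained at one of the $2^m$ corners. The functions $\Psi_{C'}$ are nonnegative and sum to $\Phi_C$. Hence (A.32) implies

$$\sum_{C'}m_{C'}\le2^{m+1}t,$$

however many successors there are. Let $t_{C'}$ be the least power of two which is at least $m_{C'}+\tau_{C'}$. Then

$$\sum_{C'}t_{C'}\le2(2^{m+1}+1)t\le\tfrac12Zt.$$

We have $2^{-aL}\le t_{C'}\le4\kappa\Gamma Z^{j+1}$, so $t_{C'}\in\mathcal T$ for large $a$. The induction hypothesis thus applies to $C',Q',t_{C'},z_i$.

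In (3.20) choose $u_B=u_B^\circ$. The increments in the band are $(1-\eta)e_B^\circ$. They cost at most $(1-\eta)G_B(e_B^\circ)$, since $G_B$ is convex and $G_B(0)=0$. The argument of $W_{C'}$ is $(1-\eta)v_{(C')^-}(e^\circ)+\eta z_i$. Consequently,

$$T_C(v_i)\le(1-\eta)\big(\mathcal G_C-G_C(e_C^\circ)\big)+\tfrac12\eta Z^{D+1-j}t.$$

Together with (A.33) and $5\le Z/2$, this proves (A.30). □

#### A.5.3 Proof of (2.14)

Apply Lemma 3 at the root with $Q=\{0\}$, $z=0$, and $t$ the least power of two which is at least $\tau_{\rm root}$. By (A.28), $t\le4\kappa\Gamma$. Using (A.26) and (A.27), the vector $e$ recovered in Step 3 satisfies

$$G(e)\le W_{\rm root}(0)\le(1-\eta)G(e^\circ)+4\eta Z^{D+1}\kappa\Gamma\le G(e^*)+8\eta Z^{D+1}\kappa\Gamma.$$

Since $\Gamma=9\kappa\Gamma_0$, the last term equals $\Gamma_0/2$ by the choice of $\eta$. This is (2.14) for $c=c^0+e$, and the proof of Theorem 3 is complete. □
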